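\documentclass[onecolumn,draftcls]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xcls}{x_{\mathtt{[CLS]}}}
\DeclareMathOperator{\softmax}{softmax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On Generalization Error Bounds for Transformers without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
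In this paper, we give a short proof of Truong's $O(1/\sqrt n)$ bound on the Rademacher complexity of single-layer Transformers, where $n$ is the sample size. The existing proof covers the query--key class at infinitely many scales and applies chaining. We use one cover, of fixed radius. On each ball of this cover, softmax attention is a power series in the query whose terms decay geometrically, so a union bound over the centers completes the argument. The resulting bound needs only one instance of the original covering hypothesis, removes its logarithmic factor, and has no explicit dependence on the sequence length or the dimension. We obtain Truong's inequality, with its constant, whenever the cover needs more than one ball. In the remaining case that inequality can fail as printed, and we prove it with a correction that is optimal up to an absolute constant.
\end{abstract}

\section{Introduction}

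The Transformer \cite{Vaswani2017} is the standard architecture for learning from sequences. Its basic operation, self-attention, averages the tokens of the input with weights given by a softmax of their inner products with a query vector. Since inputs can be long and embeddings high-dimensional, one would like generalization guarantees that are insensitive to both sizes.

For feedforward networks, norm-based guarantees are usually proved in one of two ways. Bartlett and Mendelson \cite{BartlettMendelson2002} and Golowich et al.\ \cite{Golowich2018} remove one layer at a time with the contraction principle. Bartlett et al.\ \cite{Bartlett2017} cover each layer and then apply Dudley's chaining bound \cite{Dudley1967}.

Edelman et al.\ \cite{Edelman2022} brought the second method to Transformers and obtained bounds that are logarithmic in the sequence length. Trauger and Tewari \cite{Trauger2024} combined the two methods. For one layer, they showed that a metric entropy bound $q^2/\eps^2$ for the query--key class gives the rate $O((\log n)/\sqrt n)$ for every sequence length. The closest work to ours is that of Truong \cite{Truong2024}, whose main result (Theorem~14 there) reaches $O(1/\sqrt n)$. It assumes a second entropy bound, $a\log(b/\eps^2)$, and uses that bound for the fine scales of the chaining sum. We show that the fine scales need not be considered at all.

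The paper makes three contributions.
\begin{itemize}
\item We expand softmax attention around an arbitrary query. A one-line induction bounds the $m$-th coefficient by $2^m$, whatever the dimension and the sequence length (Lemma~\ref{lem:series}).
\item We deduce a Rademacher complexity bound from a single covering number, at a radius that does not depend on $n$ (Theorem~\ref{thm:one}). The only result imported into the proof is the contraction principle, which removes the activation function as in \cite{Trauger2024,Truong2024}.
\item We derive Truong's theorem in a stronger form (Theorem~\ref{thm:main}). When all admissible queries lie in one small ball, the printed statement needs a correction, which we supply and show to be necessary (Lemma~\ref{lem:floor}).
\end{itemize}

Several papers have since continued this line of work. Li et al.\ \cite{Li2026} bound the excess risk through offset Rademacher complexity, paying an additive error proportional to the covering radius. Sakai and Imaizumi \cite{Sakai2026} treat deep Transformers under Schatten-norm constraints by means of an entropy integral. Both concern other quantities or models than the theorem considered here, for which we know of no earlier proof that avoids chaining.

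Our tools have precedents. Power series were used to turn a nonlinear predictor into a linear function of tensor features by Shalev-Shwartz et al.\ \cite{SSS2011}, and to bound Rademacher averages degree by degree by Vardi et al.\ \cite{Vardi2022}. Levin and Chandrasekaran \cite{Levin2026} use the tensor features of the exponential to study token subsampling in attention. Lemma~\ref{lem:max} is known: it combines the hyperbolic cosine method of Pinelis \cite{Pinelis1994} with the finite-class argument in Massart \cite{Massart2000}. What we add is the expansion of the whole softmax ratio around each point of a coarse cover, which takes the place of chaining.

\section{Background}

\subsection{Matrix and Tensor Norms}
We write $[n]=\{1,\ldots,n\}$, and all logarithms are natural. For a matrix $A$, let $\|A\|_{1,\infty}$ be the largest $\ell_1$ norm of a row, and let $\|A\|_{2\to2}$ be the spectral norm. A tensor in $(\bbR^d)^{\otimes m}$ is treated as a vector with $d^m$ entries, with the usual inner product and Euclidean norm. Thus
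\[
\langle A\otimes M,A'\otimes M'\rangle=\langle A,A'\rangle\langle M,M'\rangle,
\qquad
\|A\otimes M\|_2=\|A\|_2\|M\|_2 .
\]

\subsection{Generalization and Rademacher Complexity}
Let $\xi_1,\ldots,\xi_n$ be independent uniform signs. The Rademacher complexity of a real-valued class $\calF$ on inputs $X_{(1)},\ldots,X_{(n)}$ is
\[
\calR_n(\calF)=\frac1n\,\bbE\sup_{f\in\calF}\sum_{i=1}^n\xi_i f(X_{(i)}).
\]
Suppose that the sample is i.i.d.\ and that the loss is $\rho$-Lipschitz in the prediction and at most $c_\ell$ in absolute value. Then, with probability at least $1-\delta$, the risk of every $f\in\calF$ exceeds its empirical risk by at most $2\rho\calR_n(\calF)+4c_\ell\sqrt{2\log(4/\delta)/n}$ \cite[Theorem~26.5 and Lemma~26.9]{SSBD2014}. It therefore suffices to bound $\calR_n(\calF)$.

\subsection{Covering Numbers}
Let $\calH$ be a class of maps from $\calX$ to $\bbR^d$. An $\eps$-cover of $\calH$ on $x_1,\ldots,x_n\in\calX$ is a family of maps such that each $f\in\calH$ satisfies $\max_i\|f(x_i)-\hat f(x_i)\|_2\le\eps$ for some member $\hat f$. We denote by $\calN_\infty(\calH,\eps,n,\|\cdot\|_2)$ the supremum, over $x_1,\ldots,x_n$, of the least size of such a cover.

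\subsection{Self-Attention and Transformers}
An input is a matrix $X\in\bbR^{T\times d}$ whose rows $x_1^\top,\ldots,x_T^\top$ are the tokens. Attention with query $u\in\bbR^d$ returns
\[
g_X(u)=X^\top\softmax(Xu)=\frac{\sum_{t=1}^T e^{\langle u,x_t\rangle}x_t}{\sum_{t=1}^T e^{\langle u,x_t\rangle}} .
\]
Fix a classification token $\xcls\in\calX\subseteq\bbR^d$, a nonempty set $\calW\subseteq\bbR^{d\times d}$, and an $L_\sigma$-Lipschitz function $\sigma$ with $\sigma(0)=0$, applied entrywise. The single-layer class $\calF$ of \cite{Trauger2024,Truong2024} consists of the functions
\[
f(X)=w^\top W_c^\top\sigma\big(W_v^\top g_X(W_{QK}\,\xcls)\big),
\]
where $W_{QK}\in\calW$, and where $w\in\bbR^d$, $W_c\in\bbR^{k\times d}$ and $W_v\in\bbR^{d\times k}$ satisfy
\[
\|w\|_1\le B_w,\qquad \|W_c^\top\|_{1,\infty}\le B_{W_c},\qquad \|W_v^\top\|_{1,\infty}\le B_{W_v}.
\]
We put $B=B_wB_{W_c}L_\sigma B_{W_v}$, and define the query--key class on $\calX$ and the set of queries by
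\[
\calH=\{x\mapsto Wx: W\in\calW\},
\qquad
\calU=\{W\xcls: W\in\calW\}.
\]
Appendix~\ref{app:notation} matches this notation with the statement printed in \cite{Truong2024}.

\section{Dimension-Free Estimates for Softmax Attention}

This section proves the two estimates that we need. The first makes attention a linear function of tensor features on a small ball of queries. The second controls a finite union of linear classes.

\subsection{Expansion around a Fixed Query}

\begin{lemma}\label{lem:series}
Suppose that $\|x_t\|_2\le1$ for all $t\in[T]$, and let $c\in\bbR^d$. There are tensors $A_m=A_m(X,c)\in(\bbR^d)^{\otimes(m+1)}$ with $\|A_m\|_2\le2^m$ such that, for all $v,h\in\bbR^d$ with $\|h\|_2\le1/4$,
\begin{align}
\langle v,g_X(c+h)\rangle=\sum_{m\ge0}\langle A_m,v\otimes h^{\otimes m}\rangle. \label{eq:series}
\end{align}
\end{lemma}

\begin{proof}
Let $p=\softmax(Xc)$ and $M_j=\sum_t p_t\,x_t^{\otimes j}$. Since $p$ is a probability vector, $M_0=1$ and $\|M_j\|_2\le1$. The left side of \eqref{eq:series} equals $P/Q$, where
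\begin{align*}
P&=\sum_t p_t\langle v,x_t\rangle e^{\langle h,x_t\rangle}=\sum_{m\ge0}\frac{\langle M_{m+1},v\otimes h^{\otimes m}\rangle}{m!},\\
Q&=\sum_t p_t\,e^{\langle h,x_t\rangle}=\sum_{j\ge0}\frac{\langle M_j,h^{\otimes j}\rangle}{j!}.
\end{align*}
We divide the first series by the second, that is, we define
\begin{align}
A_m=\frac{M_{m+1}}{m!}-\sum_{j=1}^m A_{m-j}\otimes\frac{M_j}{j!},\qquad m\ge0. \label{eq:rec}
\end{align}
By induction, $\|A_m\|_2\le1+\sum_{j=1}^m2^{m-j}=2^m$. Hence the series in \eqref{eq:series} converges absolutely. By \eqref{eq:rec}, its Cauchy product with the series for $Q$ is the series for $P$, so its sum is $P/Q$.
\end{proof}

\subsection{Maxima over Finitely Many Centers}

The next lemma is standard \cite{Pinelis1994,Massart2000}, and we include its proof.

\begin{lemma}\label{lem:max}
Let $\calC$ be a set of size $N$, and let $z_{i,c}$, for $i\in[n]$ and $c\in\calC$, be vectors of norm at most $1$ in a Euclidean space. Then
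\[
\bbE\max_{c\in\calC}\Big\|\sum_{i=1}^n\xi_iz_{i,c}\Big\|_2\le\sqrt{2n\log(2N)}.
\]
\end{lemma}

\begin{proof}
For any vectors $y,z$, the two numbers $\|y\pm z\|_2^2$ lie between the two numbers $(\|y\|_2\pm\|z\|_2)^2$ and have the same average. Since $\cosh\sqrt s=\sum_j s^j/(2j)!$ is convex for $s\ge0$,
\[
\frac12\sum_{\pm}\cosh\|y\pm z\|_2\le\frac12\sum_{\pm}\cosh\big(\|y\|_2\pm\|z\|_2\big)=\cosh\|y\|_2\,\cosh\|z\|_2 .
\]
Let $S_c=\sum_i\xi_iz_{i,c}$ and $\lambda>0$. Averaging over one sign at a time gives $\bbE\cosh\|\lambda S_c\|_2\le(\cosh\lambda)^n\le e^{n\lambda^2/2}$. By Jensen's inequality,
\[
\exp\Big(\lambda\,\bbE\max_c\|S_c\|_2\Big)\le\sum_c2\,\bbE\cosh\|\lambda S_c\|_2\le2Ne^{n\lambda^2/2}.
\]
Take logarithms and set $\lambda=\sqrt{2\log(2N)/n}$.
\end{proof}

\section{Generalization Error Bounds for Single Layer Transformers}

\subsection{Single Layer Single Head}

We recall the contraction principle.

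\begin{lemma}[{\cite[Theorem~4.12]{LedouxTalagrand1991}}]\label{lem:contraction}
If $K\subseteq\bbR^n$ is bounded and $\sigma$ is $L_\sigma$-Lipschitz with $\sigma(0)=0$, then
\[
\bbE\sup_{y\in K}\Big|\sum_{i=1}^n\xi_i\sigma(y_i)\Big|\le2L_\sigma\,\bbE\sup_{y\in K}\Big|\sum_{i=1}^n\xi_iy_i\Big|.
\]
\end{lemma}

Together with the previous section, it gives a bound in terms of one covering number.

\begin{theorem}\label{thm:one}
Suppose that every row of every $X_{(i)}$ has Euclidean norm at most $B_x$, and that $\calU$ is covered by $N$ closed Euclidean balls of radius $1/(4B_x)$. Then
\[
\calR_n(\calF)\le4BB_x\sqrt{\frac{2\log(2N)}{n}}.
\]
\end{theorem}

\begin{proof}
Write $g_i=g_{X_{(i)}}$. Each $f\in\calF$ has the form $f(X)=\sum_{l=1}^k\alpha_l\,\sigma(\langle v_l,g_X(u)\rangle)$ with $u\in\calU$. Here $\alpha=W_cw$ satisfies $\|\alpha\|_1\le B_wB_{W_c}$, and the columns $v_l$ of $W_v$ satisfy $\|v_l\|_2\le\|v_l\|_1\le B_{W_v}$. By Lemma~\ref{lem:contraction},
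\begin{align}
n\calR_n(\calF)
&\le B_wB_{W_c}\,\bbE\sup_{u\in\calU,\ \|v\|_2\le B_{W_v}}\Big|\sum_i\xi_i\sigma(\langle v,g_i(u)\rangle)\Big| \nonumber\\
&\le2B\,\bbE\sup_{u\in\calU}\Big\|\sum_i\xi_ig_i(u)\Big\|_2 . \label{eq:peel}
\end{align}
It remains to bound the last expectation by $2B_x\sqrt{2n\log(2N)}$. Since $g_X(u)=B_x\,g_{X/B_x}(B_xu)$, we may assume that $B_x=1$.

Let $\calC$ be the set of centers. Every $u\in\calU$ equals $c+h$ for some $c\in\calC$ and $\|h\|_2\le1/4$, and $\|v\otimes h^{\otimes m}\|_2\le4^{-m}$ for every unit vector $v$. Lemma~\ref{lem:series} and the Cauchy--Schwarz inequality therefore give
\[
\sup_{u\in\calU}\Big\|\sum_i\xi_ig_i(u)\Big\|_2\le\sum_{m\ge0}4^{-m}\max_{c\in\calC}\Big\|\sum_i\xi_iA_m(X_{(i)},c)\Big\|_2 .
\]
By Lemma~\ref{lem:max}, applied to the vectors $2^{-m}A_m(X_{(i)},c)$, the right side has expectation at most
\[
\sum_{m\ge0}4^{-m}\,2^m\sqrt{2n\log(2N)}=2\sqrt{2n\log(2N)}. \qedhere
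\]
\end{proof}

We can now state and prove the main theorem of \cite{Truong2024}, in a stronger and corrected form.

\begin{theorem}\label{thm:main}
Let $a,q\ge0$, $b\ge B_x^2$ and $0<\eps_0\le B_x/2$. Suppose that $\|X_{(i)}\|_{1,\infty}\le B_x$ for all $i\in[n]$, and that
\begin{align}
\log\calN_\infty\Big(\calH,\frac{\eps}{2B_x^2},n,\|\cdot\|_2\Big)\le\min\Big\{a\log\frac b{\eps^2},\ \frac{q^2}{\eps^2}\Big\},
\qquad0<\eps\le\frac{B_x}2. \label{eq:hyp}
\end{align}
Define
\[
\Gamma=\eps_0\bigg[\sqrt{a\log\frac b{B_x^2}}+\sqrt{a\log4}\,\Big(\Big\lceil\log_2\frac{B_x}{\eps_0}\Big\rceil+1\Big)\bigg]+q\log\frac{B_x}{\eps_0}.
\]
If $q\ge B_x/3$, or if $\calU$ is not contained in a single ball of radius $1/(4B_x)$, then
\begin{align}
\calR_n(\calF)\le\frac{16Bq}{\sqrt n}\le\frac{24B\Gamma}{\sqrt n}. \label{eq:main}
\end{align}
In all cases,
\begin{align}
\calR_n(\calF)\le\frac B{\sqrt n}\max\{16q,\,5B_x\}\le\frac B{\sqrt n}\max\{24\Gamma,\,5B_x\}. \label{eq:all}
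\end{align}
\end{theorem}

\begin{proof}
Let $N$ be the least number of balls of radius $1/(4B_x)$ that cover $\calU$. Applying \eqref{eq:hyp} with $\eps=B_x/2$ to the points $\xcls,\ldots,\xcls$ gives $\log N\le4q^2/B_x^2$. The tokens satisfy $\|x_t\|_2\le\|x_t\|_1\le B_x$, so Theorem~\ref{thm:one} applies.

If $N\ge2$, then $2\log(2N)\le4\log N\le16q^2/B_x^2$, and hence $\sqrt n\,\calR_n(\calF)\le16Bq$. If $N=1$, then $\sqrt n\,\calR_n(\calF)\le4\sqrt{2\log2}\,BB_x\le5BB_x$, which is at most $16Bq$ when $q\ge B_x/3$. Finally, $\eps_0\le B_x/2$ gives $24\Gamma\ge(24\log2)\,q\ge16q$.
\end{proof}

Theorem~14 of \cite{Truong2024} asserts that $\calR_n(\calF)\le24B\Gamma/\sqrt n$ with no exceptional case. It also assumes that $a\log(b/\eps^2)\le q^2/\eps^2$ for $\eps\le\eps_0$, which we did not need. The following lemma, proved in Appendix~\ref{app:floor}, shows that the term of order $B_x$ in \eqref{eq:all} cannot be removed even under that assumption.

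\begin{lemma}\label{lem:floor}
Let $\sigma(z)=L_\sigma z$ and $B>0$, and let $\xcls$ and all tokens equal $B_xe_1$. Then, for every $\calW$,
\[
\calR_n(\calF)\ge\frac{BB_x}{\sqrt{3n}}.
\]
If $\calW$ consists of one matrix, then all hypotheses of \cite[Theorem~14]{Truong2024} hold with parameters for which $\Gamma$ is arbitrarily small.
\end{lemma}

To apply Theorem~\ref{thm:one}, one only has to cover a set of vectors. We give two examples.

\begin{corollary}\label{cor:examples}
Suppose that $\xcls$ and all tokens have Euclidean norm at most $B_x$, and let $B_{QK}>0$.
\begin{enumerate}
\item If every $W\in\calW$ satisfies $\|W\|_{2\to2}\le B_{QK}$ and has its columns in a fixed subspace of dimension $r_w$, then
\[
\calR_n(\calF)\le4BB_x\sqrt{\frac{2\log2+2r_w\log(1+8B_{QK}B_x^2)}n}.
\]
\item If the Euclidean norms of the rows of each $W\in\calW$ sum to at most $B_{QK}$, then
\[
\calR_n(\calF)\le4BB_x\sqrt{\frac{2\log2+2\lceil16B_{QK}^2B_x^4\rceil\log(2d+1)}n}.
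\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $R=B_{QK}B_x$ and $\delta=1/(4B_x)$. In the first case, $\calU$ lies in an $r_w$-dimensional ball of radius $R$. Such a ball is covered by at most $(1+2R/\delta)^{r_w}$ balls of radius $\delta$ \cite[Corollary~4.2.13]{Vershynin2018}.

In the second case we use Maurey's argument \cite[Theorem~0.0.2]{Vershynin2018}. Each $u\in\calU$ has $\|u\|_1\le R$, so it is the mean of a random vector with values in $\{0,\pm Re_1,\ldots,\pm Re_d\}$. The average of $s=\lceil R^2/\delta^2\rceil$ independent copies has mean squared distance at most $R^2/s\le\delta^2$ from $u$. Thus the possible averages, of which there are at most $(2d+1)^s$, are the centers of a cover of radius $\delta$. Both claims now follow from Theorem~\ref{thm:one}.
\end{proof}

\begin{remark}
Two comments on the scope of the argument are in order.
\begin{itemize}
\item Theorem~\ref{thm:one} depends on $W_{QK}$ and $\xcls$ only through $\calU$. It therefore covers a trainable classification token, with $\calU$ the set of all admissible products $W_{QK}\xcls$.
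\item The proof uses the fact that the query is the same for all $n$ inputs, as it is in \cite[Theorem~14]{Truong2024}. We make no claim about deeper layers, where the query depends on the input.
\end{itemize}
\end{remark}

\subsection{Single Layer Multiple Heads}
When the outputs of $H$ heads are added, the supremum of the sum is at most the sum of the suprema, as in \cite[Section~4.2]{Trauger2024}. All the upper bounds above then hold after multiplication by $H$.

\section{Comparison with Existing Results}

The proof in \cite{Truong2024}, like ours, begins with contraction. It then imports a Lipschitz estimate for the softmax from \cite{Edelman2022,Trauger2024}, transfers a cover of $\calH$ to the attention class at every dyadic scale, and invokes the chaining bound. Finally, it splits the chaining sum at $\eps_0$ and evaluates the two parts. Here these steps are replaced by the recursion \eqref{eq:rec} and a geometric series. The remaining ingredient, Lemma~\ref{lem:max}, is the vector form of the finite maximal inequality on which chaining itself rests.

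The shorter argument also gives more. It uses \eqref{eq:hyp} only at $\eps=B_x/2$, and only through the term $q^2/\eps^2$. The rate $O(1/\sqrt n)$ therefore does not require the second entropy bound, and the factor $\log(B_x/\eps_0)$ disappears. In particular, the second part of Corollary~\ref{cor:examples} applies when the entries of $W_{QK}$ have $\ell_1$ norm at most $B_{QK}$, and removes the factor $\log n$ from \cite[Corollary~4.1.1]{Trauger2024}.

The failure in Lemma~\ref{lem:floor} has a specific source. The attention class in \cite{Truong2024} is indexed by a matrix, a sign and a coordinate, but the size of its cover is computed from the matrices alone. Counting the $2d$ omitted choices adds $12BB_x\sqrt{\log(2d)/n}$ to the bound, and a term of this order does appear in \cite[Theorem~4.1]{Trauger2024}. Since $5<12\sqrt{\log2}$, inequality \eqref{eq:all} implies this repaired statement for all values of the parameters. Table~\ref{tab:comparison} summarizes the comparison.

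\begin{table}[!t]
\centering
\caption{Ingredients and conclusions of the three proofs.}
\label{tab:comparison}
\begin{tabular}{lccc}
\toprule
& \textbf{Trauger--Tewari} \cite{Trauger2024} & \textbf{Truong} \cite{Truong2024} & \textbf{This paper}\\
\midrule
Contraction principle & Yes & Yes & Yes\\
Property of the softmax & Lipschitz bound & Lipschitz bound & Recursion \eqref{eq:rec}\\
Chaining & Yes & Yes, in two regimes & No\\
Covering radii used & Down to order $n^{-1/2}$ & Down to $0$ & $1/(4B_x)$ only\\
Main term of $\sqrt n\,\calR_n/B$ & $O\big(q+q\log(B_x\sqrt n/q)\big)$ & $24\Gamma$ & $16q$\\
Term independent of $\calW$ & $O\big(B_x\sqrt{\log(2d)}\big)$ & Omitted & $5B_x$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We bounded the Rademacher complexity of a single-layer Transformer by one covering number of its set of queries. On a ball of radius $1/(4B_x)$, attention is a linear function of bounded tensor features, so the geometry of the query set below that radius plays no role. This gives a proof of Truong's theorem without chaining, under a weaker hypothesis and with a sharper conclusion.

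\appendices

\section{Notation in the Original Statement}\label{app:notation}

The display in \cite[Theorem~14]{Truong2024} omits the factor $1/n$ and the readout $w^\top$, both of which belong to the definitions given there, and it prints $B_{W_c}$ twice in place of $B_{W_c}B_{W_v}$. The matrix applied to $\xcls$ is written $W_{QK}^\top$ in that display and $W_{QK}$ in the covering hypothesis and the proof; we follow the latter. The range of $\eps$ in \eqref{eq:hyp} is the one used in that proof, and the condition $b\ge B_x^2$ only ensures that $\Gamma$ is real.

The background section of \cite{Truong2024} defines mixed norms by columns, but in the theorem $\|\cdot\|_{1,\infty}$ must be taken by rows, as in \cite{Golowich2018}. Indeed, suppose that it were taken by columns. Let $d=k=n$, let $\sigma$ be the identity, and let all norm bounds equal $1$. Take $\calW=\{0\}$ and $\xcls=0$, and let $X_{(i)}$ have the two rows $0$ and $e_i^\top$. For each $s\in\{-1,1\}^n$, the weights $w=e_1$, $W_c=se_1^\top$ and $W_v=I$ would be admissible, and they give $f(X_{(i)})=s_i/2$. Then $\calR_n(\calF)\ge1/2$ for every $n$, although the covering hypothesis holds with $a=b=q=1$ and $\eps_0=1/2$.

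\section{Proof of Lemma~\ref{lem:floor}}\label{app:floor}

All tokens are equal, so $g_{X_{(i)}}(u)=B_xe_1$ for every $u$. The weights $w=\pm B_we_1$, $W_c=B_{W_c}e_1e_1^\top$ and $W_v=B_{W_v}e_1e_1^\top$ give the constant values $\pm BB_x$ on the sample. Hence $n\calR_n(\calF)\ge BB_x\,\bbE|S|$, where $S=\sum_i\xi_i$. Since $\bbE S^2=n$ and $\bbE S^4\le3n^2$, H\"older's inequality yields
\[
\bbE|S|\ge\frac{(\bbE S^2)^{3/2}}{(\bbE S^4)^{1/2}}\ge\sqrt{\frac n3},
\]
which proves the first claim.

If $\calW$ consists of one matrix, then the left side of \eqref{eq:hyp} is zero. For any $q>0$, take $a=q^2/B_x^2$, $b=B_x^2$ and $\eps_0=B_x/2$. The inequality $\log y\le y$ gives $0\le a\log(b/\eps^2)\le q^2/\eps^2$ for $0<\eps\le\eps_0$, so all the hypotheses hold. With these parameters $\Gamma=(\sqrt{\log4}+\log2)\,q$, which tends to $0$ with $q$. \hfill$\square$

\end{document}
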